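\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{\LARGE\bf $C^2$-Generic Periodicity and a Two-Level Decomposition Scheme for Regular Discrete-Time Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a two-level temporal decomposition scheme for time-invariant, nonconvex, discrete-time optimal control problems, together with a genericity theorem that supports it. We assume $C^2$ data, compact constraints, and exact controllability. A stage cost is called regular if a constraint qualification (local controllability with the active constraints held fixed) holds along its long-run optimal trajectories. We prove that, in any dimension, the costs in a $C^2$-open and dense set of regular costs are strictly dissipative with respect to a single periodic orbit. This is a control analogue of Ma\~n\'e's conjecture, with perturbations that depend on both state and input. For these costs, every globally optimal trajectory approaches the orbit exponentially fast away from a bounded number of times at which its phase may change. Sensitivity to the boundary states decays if and only if the period is one. The proposed scheme selects the phases through a shortest-path problem. For the same costs, and with subproblems solved globally, it computes an $\varepsilon$-optimal trajectory of $N$ steps from subproblems with $O(\log(N/\varepsilon))$ steps, without knowing the orbit or its period.
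\end{abstract}

\section{Introduction}

Optimal control problems (OCPs) with economic objectives are often nonconvex and have long horizons. Temporal decomposition replaces them with short subproblems that can be solved in parallel. Shin, Faulwasser, Zanon, and Zavala \cite{shin} proposed a scheme with overlapping subdomains. They proved that it converges under {\em asymptotic decay of sensitivity} (ADS), which requires the influence of the boundary data to fade in the interior of the horizon. They also reported a failure. For a chemical reactor whose best operation is periodic \cite{bailey}, no decay was observed and the scheme did not converge. Convergence was obtained only with a regularization strong enough to make steady operation optimal. This raises two questions. In what ways does ADS fail for a typical nonconvex problem, and can decomposition be repaired when it does?

In this work, we answer both questions for time-invariant problems with $C^2$ data, compact constraints, and exact controllability. We consider {\em regular} stage costs, whose long-run optimal trajectories satisfy a constraint qualification. Optimal operation for such a cost need not be periodic. Our main result (Theorem~\ref{thm:generic}) is that, for a $C^2$-open and dense set of regular costs, it is a single periodic orbit, with a quadratic dissipation inequality. Far from the boundaries and from a bounded number of phase changes, a solution then retains essentially only its {\em phase} from the boundary data. We therefore add to the decomposition a coarse problem that selects the phases. With globally solved subproblems, its error relative to the global optimum is exponentially small in the overlap (Theorem~\ref{thm:conv}).

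Decay of sensitivity has been studied extensively since \cite{shin}. Na et al. \cite{na} proved exponential decay near a local solution that satisfies uniform second-order and controllability conditions, and deduced local convergence. The methods of \cite{fotd,bhan} drive the KKT residual to zero from any starting point. These results do not compare the different local solutions that correspond to different phases. In economic model predictive control, strict dissipativity with respect to a periodic orbit is a standard hypothesis \cite{muller,zanon}; here it is a conclusion. Generic turnpike theorems for nonconvex problems \cite{zaslavski} give attraction to some compact set, but do not show that this set is a periodic orbit.

Our main result is related to Ma\~n\'e's conjecture \cite{mane}. It states that, after a generic potential is added, the minimizing measure of a Lagrangian system is carried by an equilibrium or a periodic orbit. In the $C^2$ topology this is known on surfaces \cite{cfr,surfaces}. In higher dimensions, the $C^2$ closing results of \cite{fr} need additional smoothness of a Hamilton--Jacobi solution or subsolution. Analogous theorems in ergodic optimization \cite{ground,huang} assume expanding or hyperbolic dynamics. We use two ideas from that literature: shortening a cycle until it is well separated \cite{huang}, and making a well-separated cycle optimal by a small penalty \cite{yuan,ground}. The first needs a cycle whose excess cost is superpolynomially small in its period, which hyperbolicity supplies \cite{bq} and which need not exist here. The new step is a preliminary perturbation that creates such a cycle. To our knowledge, Theorem~\ref{thm:generic} is the first $C^2$ generic periodicity theorem for OCPs of arbitrary dimension. It does not settle Ma\~n\'e's conjecture itself, which concerns continuous time and perturbations that depend only on the state.

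Section~\ref{sec:setting} gives the setting and the scheme. Section~\ref{sec:conv} introduces decay of sensitivity modulo phase and derives the error bound from it. Section~\ref{sec:generic} proves that this property is generic among regular costs, and Section~\ref{sec:ex} gives examples.

\section{Basic Definitions and Setting}\label{sec:setting}

We write $\I_{M:N}:=\mathbb{Z}\cap[M,N]$ and $w_i:=(x_i,u_i)\in\mathbb{R}^{n_x}\times\mathbb{R}^{n_u}$, and $|\cdot|$ is the Euclidean norm. Let $W:=\{w:g(w)\le0\}$ and let $X$ be its projection on the state space. For $x_M^*\in X$, we consider
\begin{subequations}\label{eq:ocp}
\begin{align}
\min\;&\sum_{i=M}^{N-1}\ell(w_i)+(\lambda_N^*)^\top x_N\\
\text{s.t. }&x_M=x_M^*,\quad x_N\in X,\\
&x_{i+1}=f(w_i),\quad g(w_i)\le0,\quad i\in\I_{M:N-1}.
\end{align}
\end{subequations}
As in \cite{shin}, this problem is denoted by $\mathcal{P}_{M:N}(x_M^*,\lambda_N^*)$. A solution always means a global solution. The mappings $f$ and $g$ are fixed. The cost $\ell$ ranges over the $C^2$ functions on a closed ball whose interior contains $W$, and $\|\ell\|$ is its $C^2$ norm.

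A {\em trajectory} is a finite or bi-infinite sequence of pairs $w_i\in W$ with $x_{i+1}=f(w_i)\in X$. A finite trajectory is {\em optimal} if it has the least total stage cost among the trajectories with the same length and end states. We denote this least cost for $n$ steps from $a$ to $b$ by $V_n(a,b)\in\mathbb{R}\cup\{\infty\}$. Solutions of \eqref{eq:ocp} are optimal, and so are pieces of optimal trajectories. A {\em $P$-cycle} is a bi-infinite trajectory with period $P$, not necessarily minimal. Its cost is the sum over one period.

We now describe the scheme. Choose an overlap $\omega\ge1$ and times $M=N_0<\dots<N_K=N$ with $N_k-N_{k-1}>2\omega$. Let $\mathcal{C}$ be the set of states visited by one solution of the short problem $\mathcal{P}_{0:2\omega}(x_M^*,\lambda_N^*)$. Subdomains $k$ and $k+1$ are joined at some time $t_k$ in their overlap and at some state $a_k\in\mathcal{C}$. The possible junctions are
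\[
\mathcal{N}_k:=\I_{N_k-\omega:N_k+\omega}\times\mathcal{C},\qquad k\in\I_{1:K-1}.
\]
Put $(t_0,a_0):=(M,x_M^*)$, and let $U(t,a)$ be the optimal value of $\mathcal{P}_{t:N}(a,\lambda_N^*)$. The junctions are selected by the {\em coarse problem}
\begin{equation}\label{eq:coarse}
\min_{(t_k,a_k)\in\mathcal{N}_k}\sum_{k=1}^{K-1}V_{t_k-t_{k-1}}(a_{k-1},a_k)+U(t_{K-1},a_{K-1}),
\end{equation}
which is a shortest-path problem in a layered graph.

\begin{algorithm}[H]\caption{Two-Level Decomposition Scheme}\label{alg}
\begin{algorithmic}
\STATE Solve $\mathcal{P}_{0:2\omega}(x_M^*,\lambda_N^*)$ and collect its states in $\mathcal{C}$
\STATE In parallel, solve the subproblems that appear in \eqref{eq:coarse}
\STATE Solve \eqref{eq:coarse} by dynamic programming
\STATE Concatenate the selected subproblem solutions
\end{algorithmic}
\end{algorithm}

The reason for this choice of $\mathcal{C}$ is that the phases of a periodic orbit are time shifts of each other. One short solution therefore passes close to a representative state of every phase.

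\section{Convergence Results}\label{sec:conv}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The mappings $f$ and $g$ are $C^2$, and $W$ is nonempty and compact. There is $m_0\ge1$ such that any two states in $X$ are joined by a trajectory with exactly $m_0$ steps.
\end{assumption}

In particular, \eqref{eq:ocp} has a solution, and every finite trajectory extends to a cycle. We let $L\ge1$ be a Lipschitz constant of $f$ on $W$.

For a given $m\ge1$, a {\em segment} is a trajectory $w_{0:m-1}$. It is {\em regular} if the Jacobian of its $m$ dynamic equations and its active inequalities with respect to $(u_0,w_1,\dots,w_{m-1})$ has full row rank. This is the linear independence constraint qualification for the $m$-step problem with fixed end states. When no inequality is active, it says that the linearized dynamics are controllable in $m$ steps. Regular segments form a relatively open subset of the compact set of all segments. Hence any compact set of regular segments has a compact relative neighborhood $\cK$ consisting of regular segments. Given $\cK$, a trajectory is {\em steerable at $i$} if $w_{i-m:i-1}$ and $w_{i:i+m-1}$ belong to $\cK$.

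\begin{lemma}[Redirection]\label{lem:red}
Let $\cK$ be a compact set of regular segments and let $\Lambda>0$. There are $r_0\in(0,1]$ and $\Gamma\ge1$ with the following property. If $w$ is steerable at $i$ and $|b-x_i|\le r_0$, then the steps in $\I_{i-m:i+m-1}$ can be changed, each by at most $\Gamma|b-x_i|$, to give a trajectory that passes through $b$ at time $i$ and keeps the states $x_{i\pm m}$. If $\|\ell\|\le\Lambda$, the cost $H(b)$ of these $2m$ steps satisfies
\begin{equation}\label{eq:red}
H(b)+H(2x_i-b)\le2H(x_i)+\Gamma|b-x_i|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix a segment in $\cK$ and an invertible maximal submatrix of its Jacobian. By the implicit function theorem, the corresponding variables are locally $C^2$ functions of the end states, the remaining variables, and the values of the inequalities active on this segment. For a nearby segment, vary one end state and hold the other arguments fixed. The result is feasible, because the other inequalities stay inactive. A finite cover of $\cK$ gives a uniform radius $r_0$ and uniform bounds on the first two derivatives. Apply this construction to the two segments adjacent to $i$. The Hessian of $H$ is then uniformly bounded, which gives \eqref{eq:red}.
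\end{proof}

We call the first $m$ changed steps the {\em incoming half} and the last $m$ the {\em outgoing half}. If $x_i$ minimizes $H$, then \eqref{eq:red} gives
\begin{equation}\label{eq:redmin}
H(b)\le H(x_i)+\Gamma|b-x_i|^2 .
\end{equation}
We now state the condition that replaces ADS.

\begin{property}[Decay of sensitivity modulo phase]\label{prop}
There are a cycle $\bar w$ with minimal period $p$ and regular segments, and constants $J$, $C$, and $\rho\in(0,1)$, such that the following holds. Every optimal trajectory $w_{M:N-1}$ has a set $B$ of at most $J$ times, including $M$ and $N$, such that
\begin{equation}\label{eq:prop}
|w_i-\bar w_{i+\theta_i}|\le C\rho^{\dist(i,B)},\qquad i\in\I_{M:N}\setminus B .
\end{equation}
The phase $\theta_i\in\I_{0:p-1}$ is constant between consecutive elements of $B$.
\end{property}

\begin{remark}[Relation with ADS]
By \eqref{eq:prop}, two solutions with arbitrary boundary data nearly agree up to a time shift, away from their exceptional times. Unlike ADS in \cite{shin}, the bound is not proportional to the difference of the boundary data, and solutions need not be unique. Any KKT multipliers inherit the decay. Indeed, near a segment of $\bar w$, only inequalities active on $\bar w$ can be active, and stationarity determines the multipliers as a Lipschitz function of the segment.
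\end{remark}

\begin{theorem}[Accuracy of the scheme]\label{thm:conv}
Let Assumption~\ref{ass} and Property~\ref{prop} hold. There are $\omega_0$, $C_1$, and $\rho_1\in(0,1)$, depending only on $f$, $g$, and $\ell$, such that for $\omega\ge\omega_0$ Algorithm~\ref{alg}, with globally solved subproblems, returns a feasible point of \eqref{eq:ocp} whose cost exceeds the global optimum by at most $C_1K\rho_1^\omega$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:red} to a compact neighborhood $\cK$ of the segments of $\bar w$. Put $n:=\lfloor\omega/(J+1)\rfloor$, and take $\omega_0$ so large that $n>m+p$. An integer interval of length $2\omega$ contains a time at distance at least $n$ from its ends and from any $J$ given times.

Applied to the short solution, this gives $p$ consecutive times with a common phase at distance at least $n-p$ from its exceptional set. Hence every state of $\bar w$ is within $C\rho^{n-p}$ of $\mathcal{C}$.

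Now let $w^*$ solve \eqref{eq:ocp}. In each interval $\I_{N_k-\omega:N_k+\omega}$, choose $t_k$ at distance at least $n$ from its ends and from the exceptional set of $w^*$. There is $a_k\in\mathcal{C}$ with $|a_k-x^*_{t_k}|\le2C\rho^{n-p}$. For $\omega_0$ large, this distance is at most $r_0$, and $w^*$ is steerable at $t_k$ by \eqref{eq:prop}. Redirect $w^*$ through $a_k$ at every $t_k$. These changes affect disjoint sets of steps. Since $w^*$ is optimal, \eqref{eq:redmin} shows that each costs at most $4\Gamma C^2\rho^{2(n-p)}$. The value of \eqref{eq:coarse} is at most the cost of the redirected trajectory, which proves the bound.
\end{proof}

An overlap $\omega=O(\log((N-M)/\varepsilon))$ thus gives total error $\varepsilon$. With subdomains of length $O(\omega)$, time invariance leaves only $O(\omega^3)$ distinct subproblems, each with $O(\omega)$ steps. The coarse problem takes $O(K\omega^4)$ arithmetic operations.

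\section{Generic Problems}\label{sec:generic}

In this section we show that Property~\ref{prop} is typical. Let $\ell^*$ be the infimum of the mean cost over all cycles. The {\em excess} of a $P$-cycle is its cost minus $P\ell^*$. A {\em rotation} of $\ell$ is a function
\[
\hat\ell(w):=\ell(w)-\beta+S(x)-S(f(w)),
\]
where $\beta\in\mathbb{R}$ and $S:X\to\mathbb{R}$ is bounded. It is defined for $w\in W$ with $f(w)\in X$. Rotation preserves optimal trajectories and \eqref{eq:red}, and it lowers the cost of every $P$-cycle by $P\beta$. We call the rotation {\em dissipative} if $\beta=\ell^*$ and $\hat\ell\ge0$. The next lemma is the classical storage function construction \cite{willems}.

\begin{lemma}\label{lem:storage}
Every continuous cost has a dissipative rotation. For any dissipative rotation, the total rotated cost of optimal trajectories is bounded independently of their length and end states.
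\end{lemma}

\begin{proof}
Let $S(x)$ be the infimum of $\sum(\ell(w_i)-\ell^*)$ over all finite trajectories ending at $x$, including the empty one. Each trajectory can be closed into a cycle in $m_0$ steps, so $-2m_0\max_W|\ell|\le S\le0$. Appending one step gives $\hat\ell\ge0$.

For $n>2m_0$, take a cycle with mean cost at most $\ell^*+1/n$. One of its pieces with $n-2m_0$ steps has cost at most $(n-2m_0)\ell^*+1$. Joining $a$ and $b$ to this piece gives $V_n(a,b)\le n\ell^*+1+4m_0\max_W|\ell|$. Shorter trajectories satisfy this bound trivially. The claim follows because $S$ is bounded.
\end{proof}

Given a dissipative rotation, a bi-infinite trajectory is {\em tight} if it is a pointwise limit of bi-infinite trajectories $w^k$ with $\hat\ell(w_i^k)\to0$ for every $i$. When $S$ is continuous, this just means that $\hat\ell=0$ along the trajectory. Tight trajectories describe long-run optimal operation. They form a shift-invariant set that is compact under pointwise convergence. It is nonempty because, by Lemma~\ref{lem:storage}, long optimal trajectories contain long pieces of small rotated cost.

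\begin{definition}\label{def:reg}
A cost is {\em regular} if, for some dissipative rotation and some $m$, all segments of tight trajectories are regular.
\end{definition}

This holds, for instance, if no inequality is active along tight trajectories and the linearized dynamics are controllable in $m$ steps along them. Input and mixed constraints may be active, provided that the remaining directions give controllability. The definition excludes pure state constraints that are active in long-run operation, and operation in which all inputs are always saturated. It places no restriction on transients.

\begin{definition}\label{def:pd}
A cost is {\em periodically dissipative} if there are a rotation $\hat\ell$, a number $\kappa>0$, and a cycle $\bar w$, with regular segments and with distinct states over its minimal period $p$, such that
\begin{equation}\label{eq:pd}
\hat\ell(\bar w_i)=0\ \ \forall i,\qquad\hat\ell(w)\ge\kappa\dist(w,\bar w)^2\ \ \forall w .
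\end{equation}
Here $\dist(w,\bar w):=\min_i|w-\bar w_i|$. We denote by $\mathcal{G}$ the $C^2$ interior of the set of such costs.
\end{definition}

A periodically dissipative cost is regular, since its tight trajectories are the shifts of $\bar w$. We can now state the main theorem.

\begin{theorem}[Generic periodicity]\label{thm:generic}
Under Assumption~\ref{ass}, every regular cost is a $C^2$ limit of costs in the open set $\mathcal{G}$. Every $\ell\in\mathcal{G}$ has Property~\ref{prop}, so that Theorem~\ref{thm:conv} applies to it. Moreover, for $\ell\in\mathcal{G}$:
\begin{enumerate}
\item If $p=1$, there are $C$ and $\rho\in(0,1)$ such that any two optimal trajectories on $\I_{M:N}$ satisfy $|w_i-\tilde w_i|\le C(\rho^{i-M}+\rho^{N-i})$.
\item If $p\ge2$, there are two trajectories that are optimal on every interval and whose distance is bounded away from zero.
\end{enumerate}
\end{theorem}

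We first introduce the perturbations. For $r\in(0,1]$, call a finite set $Y\subset W$ {\em $r$-separated} if the states of its points are at least $5Lr$ apart. Put $d_Y:=\min\{\dist(\cdot,Y),r\}$. Fix a smooth nondecreasing function $h$ with $h(s)=s$ on $[0,1]$ and $h=2$ on $[4,\infty)$, and define
\[
\phi_Y:=r^2h\big(\dist(\cdot,Y)^2/r^2\big).
\]
This function is smooth and vanishes on $Y$. It satisfies
\begin{equation}\label{eq:well}
d_Y^2\le\phi_Y\le2r^2,\qquad\|\phi_Y\|\le c_h ,
\end{equation}
with $c_h$ independent of $Y$ and $r$.

A time $i$ of a trajectory is {\em far} if $d_Y(w_i)=r$. At any other time, $w_i$ is within $r$ of a unique point $y(i)\in Y$. If neither $i$ nor $i+1$ is far, then
\begin{equation}\label{eq:shadow}
\text{the state of $y(i+1)$ is within $2Lr$ of $f(y(i))$.}
\end{equation}
In particular, if $Y$ is the set of points of a cycle, the trajectory follows one shift of that cycle between far times.

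The next lemma is an exponential turnpike estimate in the spirit of \cite{damm}. What matters below is that its constants do not depend on the reference trajectory. In both remaining lemmas, $\cK$, $\Lambda$, $r_0$, and $\Gamma$ are as in Lemma~\ref{lem:red}, $\|\ell\|\le\Lambda$, and $\kappa\in(0,1]$.

\begin{lemma}\label{lem:turnpike}
Let $\hat\ell\ge0$ be a rotation of $\ell$ that vanishes on a trajectory $y_{-n:n}$ with segments in $\cK$. Let $w_{-n:n}$ be optimal, and suppose that $e_i:=|w_i-y_i|\le r_0$ and $\hat\ell(w_i)\ge\kappa e_i^2$ for all $i$. Then $e_0\le C\rho^n$, where $C$ and $\rho\in(0,1)$ depend only on $m$, $\Gamma$, and $\kappa$.
\end{lemma}

\begin{proof}
We may assume $n\ge2m$. Let $m\le j\le n-m$. Go from $x_{-j}$ to $y$ by the outgoing half of a redirection of $y$, follow $y$, and reach $x_j$ by an incoming half. By \eqref{eq:redmin} and $\hat\ell\ge0$, this trajectory has rotated cost at most $\Gamma(e_{-j}^2+e_j^2)$. With $E_j:=\sum_{|i|<j}e_i^2$, the optimality of $w$ gives
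\[
\kappa E_j\le\Gamma(e_{-j}^2+e_j^2)=\Gamma(E_{j+1}-E_j).
\]
Thus $E_{n-m}\le2\Gamma/\kappa$ and $E_j\le\frac{\Gamma}{\Gamma+\kappa}E_{j+1}$. The claim follows from $e_0^2\le E_m$.
\end{proof}

The following lemma turns an almost optimal cycle into an exactly optimal one.

\begin{lemma}\label{lem:lock}
Let $\bar w$ be a $P$-cycle with segments in $\cK$, whose points over a minimal period are distinct and form an $r$-separated set $Y$ with $r\le r_0$. Suppose that:
\begin{enumerate}
\item[(a)] some rotation satisfies $\hat\ell\ge2\kappa d_Y^2$ and
\[
A:=\textstyle\sum_{i=0}^{P-1}\hat\ell(\bar w_i)\le\kappa^2r^2/(7\Gamma);
\]
\item[(b)] the cost of every $P$-cycle $w$ exceeds that of $\bar w$ by at least $2\kappa\sum_{i=0}^{P-1}d_Y(w_i)^2$;
\item[(c)] $P\ge2m+2\tau$, where $\tau:=\lceil\Gamma/\kappa\rceil$.
\end{enumerate}
Then $\ell$ is periodically dissipative with cycle $\bar w$.
\end{lemma}

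\begin{proof}
Redirect $\bar w$ through $x$ at time $i$. Let $I_i(x)$ and $O_i(x)$ be the resulting changes in the rotated costs of the incoming and outgoing halves. By (b) and \eqref{eq:redmin},
\begin{equation}\label{eq:io}
0\le I_i(x)+O_i(x)\le\Gamma|x-\bar x_i|^2 .
\end{equation}
Both terms are at least $-A$, because $\hat\ell\ge0$. Hence
\begin{equation}\label{eq:io2}
I_i(x),\,O_i(x)\le A+\Gamma|x-\bar x_i|^2 .
\end{equation}

Let a trajectory satisfy $e_i:=|w_i-\bar w_i|<r$ on $\I_{s:t}$, so that $d_Y(w_i)=e_i$ there. We claim that
\begin{equation}\label{eq:detour}
I_s(x_s)+\sum_{i=s}^{t-1}\big(\hat\ell(w_i)-\hat\ell(\bar w_i)\big)+O_t(x_t)\ge\kappa\sum_{i=s}^{t-1}e_i^2 .
\end{equation}
Suppose first that $t-s\le2\tau$. By (c), we obtain a $P$-cycle by leaving $\bar w$ at time $s-m$, following $w$ from $s$ to $t$, and returning at time $t+m$. Then (b) gives \eqref{eq:detour} with $2\kappa$ in place of $\kappa$. In general, divide $\I_{s:t-1}$ into blocks of $\tau$ times and a shorter remainder. In each block, cut at a time where $e_i$ is smallest. The pieces have at most $2\tau$ steps, and we add their inequalities. By \eqref{eq:io}, each cut introduces a term of size at most $\Gamma\min e_i^2\le\kappa\sum e_i^2$, with the minimum and sum taken over its block. This proves \eqref{eq:detour}.

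Now put $c:=\hat\ell-A/P-\kappa d_Y^2$, so that $c\ge\kappa d_Y^2-A$. Consider a finite stretch of a trajectory without far times. After a time shift, it follows $\bar w$. We claim that $c$ sums to at least $-6\Gamma A/\kappa$ on it. Terms with $\kappa e_i^2>A$ are nonnegative. If there are other terms, let $s$ and $t$ be the first and last of their times. The term at $t$ is at least $-A$. Also $\sum_{i=s}^{t-1}(\hat\ell(\bar w_i)-A/P)\ge-A$, because full periods contribute zero. By \eqref{eq:io2} and \eqref{eq:detour}, the sum of $c$ is at least
\[
-2A-2(A+\Gamma A/\kappa)\ge-6\Gamma A/\kappa .
\]

At a far time, $c\ge\kappa r^2-A\ge6\Gamma A/\kappa$ by (a). If a cycle has a far time, each maximal stretch without far times is followed by one. So $c$ has a nonnegative sum over that cycle. If a cycle has no far time, we reach the same conclusion by applying the bound for stretches to many periods.

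The continuous cost $\ell-\kappa d_Y^2$ therefore has its least cycle mean on $\bar w$. Its dissipative rotation from Lemma~\ref{lem:storage} sums to zero over $\bar w$, so it vanishes there. Adding back $\kappa d_Y^2$ gives \eqref{eq:pd} with a smaller constant, since $W$ is bounded.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:generic}:}
Steps 1--4 approximate a regular cost by a periodically dissipative one. Step 5 approximates the latter by a cost in $\mathcal{G}$. Step 6 proves the decay statements.

{\em Step 1: Preparation.}
Let $\ell_0$ be regular, with $\hat\ell_0$ and $m$ as in Definition~\ref{def:reg}. Let $\cK$ be a compact neighborhood of the tight segments consisting of regular segments. Take $r_0$ and $\Gamma$ from Lemma~\ref{lem:red} with $\Lambda=\|\ell_0\|+1$. Fix any $\kappa\in(0,1]$ with $3c_h\kappa\le1$. We will find a periodically dissipative cost within $3c_h\kappa$ of $\ell_0$.

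We use the following closing construction. Let $\hat\ell\ge0$ be a rotation of a cost of norm at most $\Lambda$. Suppose that $w$ is steerable at $j\ge i+m$ and that $|x_i-x_j|\le r_0$. Replace the $m$ steps before $j$ by the incoming half of the redirection through $x_i$. By \eqref{eq:red}, this gives a $(j-i)$-cycle with rotated cost at most
\begin{equation}\label{eq:close}
3\sum_{t=i}^{j+m-1}\hat\ell(w_t)+\Gamma|x_i-x_j|^2 .
\end{equation}

Next, $\hat\ell_0$ vanishes on tight trajectories, even if $S$ is discontinuous. To see this, let $w^k\to w$ be as in the definition of tightness, and redirect $w^k$ through $x_i$ at time $i$. By \eqref{eq:red}, the rotated cost of the incoming half tends to zero, as does that of the steps it replaces. The difference of their unrotated costs also tends to zero. Hence $S(x_i^k)\to S(x_i)$ for every $i$, and $\hat\ell_0(w_i)=0$.

Suppose that some tight trajectory repeats a state. A shortest loop in it is a cycle with distinct states on which $\hat\ell_0=0$. This cycle is tight, so its segments are regular. If $Y$ is its set of points and $r$ is small, $\ell_0+\kappa\phi_Y$ is periodically dissipative, as required.

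In Steps 2--4 we therefore assume that no tight trajectory repeats a state. Put $P_0:=2m+2\lceil\Gamma/\kappa\rceil$. There are $d_0\in(0,r_0]$, $\eta>0$, and $\bar m\ge P_0$ with the following property. If a trajectory satisfies $\hat\ell_0(w_j)\le\eta$ for all $|j-i|\le\bar m$, then
\begin{equation}\label{eq:calm}
\begin{gathered}
w\text{ is steerable at }i,\ \text{ and}\\
|x_j-x_i|\ge d_0\ \text{ for }0<|j-i|\le P_0 .
\end{gathered}
\end{equation}
Otherwise, counterexamples with $d_0,\eta\to0$ and $\bar m\to\infty$ would have a tight limit point. Its segments are interior to $\cK$ and its states are distinct, which is a contradiction.

{\em Step 2: A first perturbation.}
Take a tight trajectory $y$ with states $\xi_i$, and choose a closest pair among $T$ consecutive states. After a time shift, the pair is $(\xi_0,\xi_Q)$ with $Q\ge1$. Put $\delta:=|\xi_0-\xi_Q|>0$. The states $\xi_0,\dots,\xi_Q$ are then at least $\delta$ apart. As $T\to\infty$, we have $\delta\to0$. Also $Q\to\infty$, since otherwise a limit of shifts of $y$ would repeat a state. The statements below hold for all sufficiently large $T$.

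Let $Y:=\{y_0,\dots,y_{Q-1}\}$, $r:=\delta/(5L)$, and
\[
\ell_1:=\ell_0+\kappa\phi_Y .
\]
Let $\hat\ell_1$ be a dissipative rotation of $\ell_1$. Closing $y$ between $0$ and $Q$ gives a $Q$-cycle with $\ell_0$-excess at most $\Gamma\delta^2$. It leaves $Y$ in at most $m$ steps, and $\kappa\phi_Y\le\delta^2$. With $\Gamma_1:=\Gamma+m$, we obtain
\begin{equation}\label{eq:means}
0\le\ell_1^*-\ell_0^*\le\Gamma_1\delta^2/Q .
\end{equation}

{\em Step 3: A cycle with exponentially small excess.}
Take a very long $\ell_1$-optimal trajectory $w$ and divide it into blocks of $3Q$ steps. By Lemma~\ref{lem:storage}, the total of $\hat\ell_1$ along $w$ stays bounded as its length grows. The mean of $\hat\ell_0+\kappa\phi_Y$ therefore tends to $\ell_1^*-\ell_0^*$. By \eqref{eq:means}, at least one third of the blocks satisfy the first of the inequalities
\begin{equation}\label{eq:block}
\sum(\hat\ell_0+\kappa\phi_Y)(w_i)\le6\Gamma_1\delta^2,\quad\sum\hat\ell_1(w_i)\le2^{-Q}.
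\end{equation}
All but a bounded number satisfy the second. Fix a block that satisfies both.

Each far time contributes at least $\kappa r^2$ to the first sum. The block thus has at most $J_0:=\lceil150L^2\Gamma_1/\kappa\rceil$ far times, and $J_0$ does not depend on $T$. Let $n$ be the largest integer with $(J_0+1)(2n+1)\le Q$. Call $i$ {\em deep} if $\I_{i-n:i+n}$ lies in the block and contains no far time. At most $Q$ times of the block fail to be deep.

At a time $i$ that is not far, write $y(i)=y_{\alpha(i)}$. The states $\xi_0,\dots,\xi_Q$ are $5Lr$ apart. So, if $i+1$ is not far either, \eqref{eq:shadow} gives $\alpha(i+1)=\alpha(i)+1\le Q-1$. Around a deep time, $w$ therefore follows a piece of $y$ on which the nonnegative rotation $\hat\ell_0+\kappa\phi_Y$ of $\ell_1$ vanishes. Lemma~\ref{lem:turnpike} gives
\[
|w_i-y_{\alpha(i)}|\le C\rho^n\qquad\text{for every deep }i,
\]
with $C$ and $\rho$ independent of $T$.

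There are at least $2Q$ deep times and only $Q$ values of $\alpha$. Hence two deep times $i<j$ satisfy $|x_i-x_j|\le2C\rho^n<d_0$. By \eqref{eq:block}, property \eqref{eq:calm} applies at both times, so $j-i>P_0$ and $w$ is steerable at $j$. Then \eqref{eq:close} gives a cycle with period at most $3Q$ and $\ell_1$-excess at most
\begin{equation}\label{eq:tiny}
3\cdot2^{-Q}+4\Gamma C^2\rho^{2n}\le e^{-\gamma Q},
\end{equation}
where $\gamma>0$ is independent of $T$.

{\em Step 4: Separation and a second perturbation.}
Fix an integer $q\ge2$ with $2^q-3\ge175L^2\Gamma^2/\kappa^2$. Among all $P$-cycles with $P\le3Q$, choose $\bar w$ to minimize $AP^q$, where $A$ is the $\ell_1$-excess. A minimizer exists by compactness, and we break ties in favor of the smallest $P$. By \eqref{eq:tiny}, $A\le(3Q)^qe^{-\gamma Q}\to0$. By \eqref{eq:means}, the $\ell_0$-excess of $\bar w$ is at most $A+3\Gamma_1\delta^2\to0$. Thus \eqref{eq:calm} holds at all times of $\bar w$, and in particular $P>P_0$.

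Let $D$ be the minimum of $d_0$ and of the distances $|\bar x_i-\bar x_j|$ for $i\not\equiv j$ modulo $P$. We claim that
\begin{equation}\label{eq:sep}
(2^q-3)A\le\Gamma D^2 .
\end{equation}
If $D=d_0$, this follows from $A\to0$. Otherwise, $D=|\bar x_i-\bar x_j|$ with $0<j-i\le P/2$, and $j-i>P_0$ by \eqref{eq:calm}. By \eqref{eq:close}, there is a $(j-i)$-cycle with $\ell_1$-excess at most $3A+\Gamma D^2$. The choice of $\bar w$ forces this excess to be at least $2^qA$, which proves \eqref{eq:sep}. Moreover, $D>0$. Indeed, $D=0$ would give $A=0$ and a shorter cycle with zero excess, contrary to the tie-breaking rule.

The points of $\bar w$ form an $\bar r$-separated set $\bar Y$ with $\bar r:=D/(5L)$. Define
\[
\ell_2:=\ell_1+2\kappa\phi_{\bar Y},\qquad\|\ell_2-\ell_0\|\le3c_h\kappa .
\]
We check the hypotheses of Lemma~\ref{lem:lock} for $\ell_2$. Condition (a) holds for the rotation $\hat\ell_1+2\kappa\phi_{\bar Y}$, by \eqref{eq:sep} and the choice of $q$. Condition (b) holds by \eqref{eq:well}, because $\bar w$ has the least $\ell_1$-cost among all $P$-cycles. Condition (c) holds because $P>P_0$. Hence $\ell_2$ is periodically dissipative.

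{\em Step 5: Openness.}
Let $\ell$ now be any periodically dissipative cost, with cycle $\bar w$ of minimal period $p$. Using cutoff functions, choose a $C^2$ function $\sigma$, nonnegative on $W$, that equals near each $\bar w_i$ the sum of the slacks $-g_j$ of the inequalities active at $\bar w_i$. After adding an arbitrarily small multiple of $\sigma$ to $\ell$, we have, for some $\kappa\in(0,1]$,
\begin{equation}\label{eq:strict}
\hat\ell(\bar w_i)=0,\qquad\hat\ell\ge\kappa\big(\dist(\cdot,\bar w)^2+\sigma\big).
\end{equation}
We show that this implies $\ell\in\mathcal{G}$.

Apply Lemma~\ref{lem:red} to a compact neighborhood of the segments of $\bar w$, with $\Lambda=\|\ell\|+1$. Fix a multiple $P$ of $mp$ with $P\ge2m+2\lceil16\Gamma/\kappa\rceil$, and regard $P$-cycles as points of $W^P$. Splitting $\bar w$ into $P/m$ regular segments shows that the gradients of the dynamic equations and active inequalities are linearly independent at $\bar w$. The nearby $P$-cycles therefore have a $C^2$ parametrization $\Xi(v,s)$ with $\Xi(0,0)=\bar w$, where $s\ge0$ collects the slacks of the active inequalities. We choose the coordinates $v$ so that $\partial_v\Xi(0,0)$ is an isometry.

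Let $G(v,s)$ be the cost of $\Xi(v,s)$. By \eqref{eq:strict}, at the origin we have $\nabla_vG=0$, $\nabla^2_{vv}G\succeq2\kappa I$, and $\partial_{s_j}G\ge\kappa$. Fix a sufficiently small box around the origin. For every $\ell'$ close enough to $\ell$, the corresponding function $G'$ satisfies $\nabla^2_{vv}G'\succeq\kappa I$ and $\partial_{s_j}G'\ge\kappa/2$ on the box. Also, $G'(\cdot,0)$ has an interior minimizer $v'$, and $v'\to0$ as $\ell'\to\ell$. Put $\bar w':=\Xi(v',0)$. The box can be chosen so that
\begin{align*}
|\Xi(v,0)-\bar w'|^2&\le2|v-v'|^2,\\
|\Xi(v,s)-\Xi(v,0)|^2&\le2\textstyle\sum_js_j .
\end{align*}
It follows that
\begin{align}
G'(v,s)-G'(v',0)&\ge\tfrac\kappa2|v-v'|^2+\tfrac\kappa2\textstyle\sum_js_j\nonumber\\
&\ge\tfrac\kappa8|\Xi(v,s)-\bar w'|^2 .\label{eq:growth}
\end{align}
The shift of $\bar w'$ by $p$ steps is also close to $\bar w$ and has the same cost. By \eqref{eq:growth}, it equals $\bar w'$. So $\bar w'$ has minimal period $p$, and its points are $r$-separated for a fixed $r\le r_0$.

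We apply Lemma~\ref{lem:lock} to $\ell'$ and $\bar w'$, with $\kappa/16$ in place of $\kappa$. Condition (c) holds by the choice of $P$. Condition (b) holds near the shifts of $\bar w$ by \eqref{eq:growth}. On the remaining $P$-cycles, $\sum_i\dist(w_i,\bar w)^2$ is bounded away from zero by compactness. There, (b) follows from \eqref{eq:strict} when $\ell'$ is close to $\ell$. For (a), use the rotation
\[
\hat\ell':=\hat\ell+(\ell'-\ell)+\max_W|\ell'-\ell|+\kappa\max_i|\bar w_i'-\bar w_i|^2 .
\]
It satisfies $\hat\ell'\ge\frac\kappa2\dist(\cdot,\bar w')^2$, and its sum over $P$ steps of $\bar w'$ tends to zero as $\ell'\to\ell$. Thus all costs near $\ell$ are periodically dissipative with period $p$. Together with Steps 1--4, this proves the first statement of the theorem.

{\em Step 6: Decay.}
Let \eqref{eq:pd} hold with $\kappa\le1$. Apply Lemma~\ref{lem:red} to the segments of $\bar w$, and choose $r\le r_0$ so that its points are $r$-separated. By Lemma~\ref{lem:storage}, every optimal trajectory satisfies $\sum\hat\ell(w_i)\le C_0$ for a fixed $C_0$. It therefore has at most $C_0/(\kappa r^2)$ far times. Let $B$ consist of these times, $M$, and $N$. Between consecutive elements of $B$, the trajectory follows one shift of $\bar w$ by \eqref{eq:shadow}. Lemma~\ref{lem:turnpike} with $n=\dist(i,B)-1$ gives Property~\ref{prop}.

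Suppose that $p=1$. Choose $n_1$ so large that $\zeta:=\sqrt{C_0/(\kappa n_1)}$ satisfies $2\Gamma\zeta^2<\kappa r^2$. If $N-M\ge2n_1+2m$, the trajectory is within $\zeta$ of the steady state at some time $s$ among its first $n_1$ steps and at some time $t$ among its last $n_1$ steps. The comparison in the proof of Lemma~\ref{lem:turnpike} bounds its rotated cost from $s$ to $t$ by $2\Gamma\zeta^2$, so there is no far time in between. For every horizon, $B$ thus lies within $n_1+m$ of the ends. Statement 1) follows from \eqref{eq:prop} and the boundedness of $W$.

If $p\ge2$, then $\bar w$ and its shift by one step have zero rotated cost. They are optimal on every interval, and their states differ at all times. This proves statement 2). \hfill$\blacksquare$

\medskip
The proof does not try to close an orbit of the original problem accurately. The first perturbation forces the {\em new} optimal trajectories to follow long pieces of one old orbit. Two passages along the same piece then supply the accurate cycle.

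\section{Examples}\label{sec:ex}

We illustrate the results with a family that can be analyzed by hand. Identify $\mathbb{R}^2$ with $\mathbb{C}$, and let $f(x,u)=u$ and $g(x,u)=(|x|^2-4,|u|^2-4)$. Assumption~\ref{ass} holds with $m_0=1$. Consider
\[
\ell_\alpha(x,u):=|u-e^{2\pi\mathrm{i}\alpha}x|^2+(|x|^2-1)^2 .
\]
Here $\ell_\alpha^*=0$, and $S=0$ gives a dissipative rotation. The tight trajectories are the orbits of the rotation by $2\pi\alpha$ on the unit circle. No inequality is active along them, so $\ell_\alpha$ is regular with $m=1$. For irrational $\alpha$, these orbits are optimal on every interval and equidistributed on the circle, and Property~\ref{prop} fails. The conclusions of Theorem~\ref{thm:generic} therefore cannot be extended to all regular costs.

Now let $\alpha=s/p$ be in lowest terms, and add $\epsilon|x^p-1|^2$ with $\epsilon>0$. The resulting cost vanishes exactly on the cycle through the $p$th roots of unity, and its Hessian is positive definite there. It satisfies \eqref{eq:strict} with $\sigma=0$, so it belongs to $\mathcal{G}$ by Step 5. Thus every period occurs on a nonempty open set of costs. For $p\ge2$, no sufficiently small time-invariant regularization restores decay of sensitivity.

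This example also shows why the coarse problem is needed. Take $p\ge2$ and $\lambda_N^*=0$. If $x_M^*$ is a $p$th root of unity, the unique solution of \eqref{eq:ocp} is the cycle that starts there. Solutions for different roots stay a constant distance apart. In the scheme of \cite{shin}, with subdomains longer than the overlap, the initial state influences one more subdomain per iteration. Suppose that the initial guess is independent of $x_M^*$ after time $M$. Before iteration $K$, the last subdomain then holds the same trajectory for all these initial states, so it cannot be close to all of the solutions. Algorithm~\ref{alg} transmits the phase through a single coarse solve.

\section{Conclusions}

We have shown that, for time-invariant, exactly controllable problems with $C^2$ data and compact constraints, periodic operation with strict dissipativity holds for a $C^2$-open and dense set of regular stage costs. For these costs, sensitivity decays exponentially up to a phase, and a shortest-path coarse problem makes temporal decomposition accurate with logarithmic overlap. The period and the constants depend on the cost and are not uniform over $\mathcal{G}$. The proof does not cover finer topologies than $C^2$, perturbations of the state cost alone, or long-run operation with active pure state constraints or permanently saturated inputs. We have not verified our assumptions for the reactor of \cite{shin}.

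\end{document}
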